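\documentclass[11pt]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Gap}{\mathsf{Gap}}
\newcommand{\Rr}{\mathsf{R}^{\mathrm{rand}}}
\newcommand{\Rd}{\mathsf{R}^{\mathrm{det}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\renewcommand{\tilde}{\widetilde}

\title{A Cube-Root Law for Parallel Queries in Matrix Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

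\begin{document}
\maketitle

\begin{abstract}
We study how many rounds of feedback are needed to find an $\varepsilon$-approximate Nash equilibrium of an unknown two-player zero-sum game when $B$ matrix-vector products can be requested in each round.
For $B=1$, which is the feedback of a learning dynamic, the answer is known to be $\tilde\Theta(\varepsilon^{-2/3})$ with or without randomization.
We determine the answer for every $B$, up to logarithmic factors, in games with sufficiently many actions.
For randomized algorithms, it is $\tilde\Theta(\varepsilon^{-2/3}B^{-1/3}+\varepsilon^{-1/2})$.
Thus the optimal speedup from $B$ parallel queries is $B^{1/3}$, and it stops growing at $B=\varepsilon^{-1/2}$.
For deterministic algorithms, the answer remains $\tilde\Theta(\varepsilon^{-2/3})$, so randomization and parallelism give a polynomial gain only in combination.
Our algorithm is an implicit form of regret matching whose steps are all computed from one reusable sample of rows and columns.
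The matching lower bound analyzes the resolvent of a random unitary matrix as a martingale, and shows that a round adds only a constant to its variance, even when the algorithm eventually sees a constant fraction of the matrix.
For $B=1$, this argument also improves the best known randomized lower bound.
\end{abstract}

\section{Introduction}\label{sec:intro}
We study the computation of equilibria in a two-player zero-sum game whose payoff matrix $A\in[-1,1]^{m\times n}$ is unknown.
Information about the game comes from queries: a pair of strategies $(x,y)$ reveals the vectors $Ay$ and $A^\top x$ of expected payoffs.
A learning dynamic makes one query per round.
A solver that maintains a population of strategies, or multiplies $A$ by a block of vectors, makes many queries at once, and its cost is naturally measured by the number of rounds.

The case of one query per round is now well understood.
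Classical methods find an $\varepsilon$-approximate equilibrium in $O(\log(mn)/\varepsilon)$ rounds~\citep{nemirovski04,nesterov05,rakhlin13}.
\citet{tsuchiya26} proves that, in square games, the average strategies of a deterministic learning dynamic cannot converge faster.
When the output need not be the average, \citet{kos26} achieve $\tilde O(\varepsilon^{-2/3})$ rounds.
This exponent is optimal for deterministic algorithms~\citep{kornowski26} and for randomized ones~\citep{wu26}.

These results say little about parallel queries.
With $B$ queries per round, they place the number of rounds between $\varepsilon^{-2/3}/B$ and $\varepsilon^{-2/3}$, which allows anything from a perfect speedup to none.
The proofs also point in different directions.
The hard matrix of \citet{wu26} has only about $\varepsilon^{-2/3}$ columns and can be read in one large batch.
In contrast, \citet{tsuchiya26} hides each new rank-one term by imposing one linear constraint per query, and a large game has room for many such constraints in every round.
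We are led to the following question:
\begin{center}
\emph{How many rounds can be saved by making $B$ queries in each round?}
\end{center}

\paragraph{Contributions of this paper.}
We give matching upper and lower bounds, up to logarithmic factors, for every $B$ (Theorem~\ref{thm:main} and Table~\ref{tab:main}).
The central result is that randomized algorithms gain a factor of $B^{1/3}$, and no more, throughout the range $1\le B\le\varepsilon^{-1/2}$.
Larger batches give no further polynomial gain, and deterministic algorithms obtain no polynomial gain at all.

\begin{table}[t]
\centering
\caption{Optimal number of rounds with $B$ queries per round, up to logarithmic factors, in games with sufficiently many actions. The column $B=1$ is due to \citet{kos26}, \citet{kornowski26}, and \citet{wu26}.}
\label{tab:main}
\smallskip
\begin{tabular}{lccc}
\toprule
& $B=1$ & $1\le B\le\varepsilon^{-1/2}$ & $B\ge\varepsilon^{-1/2}$\\
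\midrule
Deterministic & $\varepsilon^{-2/3}$ & $\varepsilon^{-2/3}$ & $\varepsilon^{-2/3}$\\
Randomized & $\varepsilon^{-2/3}$ & $\varepsilon^{-2/3}B^{-1/3}$ & $\varepsilon^{-1/2}$\\
\bottomrule
\end{tabular}
\end{table}

Our first technical contribution is an algorithm that, for any step size $\eta\in[1,\varepsilon^{-1/2}]$, uses $\tilde O(1/(\eta\varepsilon))$ general queries and only $\tilde O(\eta^2)$ rows and columns of $A$ (Theorem~\ref{thm:upper}).
Each iterate is a sum of two parts.
The large part follows a weighted form of regret matching, and its payoffs can be estimated by sampling actions according to the weights.
The weights never decrease and their total stays polylogarithmic, so one sample serves the entire run.
The small part puts mass on actions that are profitable but too rare to be sampled.
We do not need to know how the small part plays against itself, and we need its effect on the large part only at the sampled actions.
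As a result, each implicit step costs only logarithmically many general queries.

Our second technical contribution is a lower bound that separates the number of rounds from the number of queries (Theorem~\ref{thm:haar}).
The hard game encodes a linear system $(I-\theta U)h=e_1$, where $U$ is a random unitary matrix.
If $U_i$ is the part of $U$ revealed by the first $i$ products, then
\[
\E\bigl[(I-\theta U)^{-1}\mid\text{first $i$ products}\bigr]=(I-\theta U_i)^{-1}.
\]
We show that, after a suitable stopping, a whole batch of products adds only $O(1)$ to the variance of the first column of this martingale.
The argument works when the dimension is a constant multiple of the total number of queries, which is what produces the exponent $1/3$.

The other two lower bounds (Theorems~\ref{thm:floor} and~\ref{thm:det}) use the telescoping matrices $\sum_t(u_t-u_{t-1})v_t^\top$ of \citet{kornowski26} and \citet{tsuchiya26}.
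The deterministic one is a batched and concatenated version of the construction of \citet{tsuchiya26}.

\paragraph{Related work.}
The query model was studied by \citet{hadiji23}, and the first bound polynomially below $1/\varepsilon$ is due to \citet{kos25}.
\citet{kos26b} give a parallel method with $\tilde O(\varepsilon^{-2/3})$ iterations for the related problem of binary classification.
Parallel oracle complexity has a long history in convex optimization~\citep{nemirovski94,bubeck19}, but the oracle there is one-sided and the lower bounds do not transfer.
We are not aware of an earlier determination of the trade-off between rounds and matrix-vector products in matrix games.

Our algorithm borrows several ideas.
Sampling rows and columns goes back to \citet{grigoriadis95}, and its variance-reduced form to \citet{balamurugan16} and \citet{carmon19}.
With $\tilde O(1/(\eta\varepsilon))$ general queries, the method of \citet{carmon19} reads $\tilde O(\eta/\varepsilon)$ rows and columns, each chosen adaptively.
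\citet{jin25} show that nonadaptive samples can be reused across subproblems that are solved to high accuracy.
We implement this principle by randomly shifted rounding, as in \citet{saks99}.
Our outer iteration is related to regret matching$^+$ and its implicit version~\citep{tammelin14,farina23}, and our bound on the weights resembles the analysis of increasing learning rates by \citet{agarwal17}.

On the lower bound side, \citet{braverman20} and \citet{wu26} also use the fact that the unobserved part of a random matrix retains its distribution.
Their arguments concern the smallest singular value and bound the total number of queries, whereas ours bounds the progress made in each round.

\section{Problem Setting and Preliminaries}\label{sec:setting}
This section defines the query model.
We write $\Delta_n$ for the probability simplex in $\R^n$, $\one$ for the all-one vector, $e_i$ for a standard basis vector, and $x(i)$ for a coordinate of $x$.
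Inequalities between vectors, the positive part $(\cdot)_+$, and the product $\odot$ are coordinatewise.
An unmarked norm is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.
A tilde in asymptotic notation hides powers of $\log(mn/\varepsilon)$.
We assume $m,n\ge2$ throughout.

\paragraph{Setup.}
The quality of a pair $(x,y)\in\Delta_m\times\Delta_n$ is measured by
\[
\Gap_A(x,y)=\max_{i}(Ay)(i)-\min_{j}(A^\top x)(j).
\]
A pair with gap at most $\varepsilon$ is an $\varepsilon$-approximate Nash equilibrium, and every such equilibrium has gap at most $2\varepsilon$.

\paragraph{Rounds and queries.}
A query is a pair $(x,y)\in\R^m\times\R^n$, and its answer is the exact value of $(Ay,A^\top x)$.
Restricting queries to strategies would change their number by at most a factor of two.
In each round, an algorithm chooses at most $B$ queries from the earlier answers and receives the new answers together.
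Computation between rounds is free.
We let $\Rr=\Rr(m,n,\varepsilon,B)$ be the least $R$ for which a randomized algorithm with at most $R$ rounds outputs a pair with gap at most $\varepsilon$, with probability at least $2/3$, for every $A\in[-1,1]^{m\times n}$.
We define $\Rd$ in the same way for deterministic algorithms.

\paragraph{Basic facts.}
Reading the matrix gives $\Rr\le\Rd\le\lceil\min\{m,n\}/B\rceil$.
For $\varepsilon\le1/2$, we have $\Rr\ge1$, since the games $(2e_1-\one)\one^\top$ and $(2e_2-\one)\one^\top$ have no common solution.
Both complexities are nondecreasing in $m$ and $n$, because rows and columns can be duplicated, with queries and outputs summed over the copies.
In the lower bounds, we may assume that an algorithm respects its limits and outputs a pair of strategies even on matrices with entries outside $[-1,1]$.

\section{Main Results}\label{sec:main}
This section states our bounds, beginning with the characterization that they imply.

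\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following hold for all $\varepsilon\in(0,1/21]$ and all integers $B\ge1$.
If $\min\{m,n\}\ge CB\varepsilon^{-5}\log(2B)$, then
\[
\Rr=\tilde\Theta\bigl(\varepsilon^{-2/3}B^{-1/3}+\varepsilon^{-1/2}\bigr),
\qquad
\Rd=\tilde\Theta\bigl(\varepsilon^{-2/3}\bigr).
\]
If $B\le\varepsilon^{-1/2}$, then, with no condition on $m$ and $n$,
\[
\Rr=\tilde\Theta\Bigl(\min\bigl\{\lceil\min\{m,n\}/B\rceil,\ \varepsilon^{-2/3}B^{-1/3}\bigr\}\Bigr).
\]
\end{theorem}

The randomized upper bound is the next theorem, proved in Section~\ref{sec:upper}.

\begin{theorem}\label{thm:upper}
Let $\varepsilon\in(0,1]$, $\eta\in[1,\varepsilon^{-1/2}]$, and $d=m+n$.
A randomized algorithm finds a pair with gap at most $\varepsilon$, with probability at least $2/3$, in $O(\log^2d/(\eta\varepsilon))$ steps.
Each step reads a set of rows and columns of $A$ simultaneously and then makes $O(\log(d/\varepsilon))$ sequential queries.
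The total number of rows and columns read is $O(\eta^2\log^4d\,\log(d/\varepsilon))$.
In particular,
\[
\Rr=O\Bigl(\bigl(\varepsilon^{-2/3}B^{-1/3}+\varepsilon^{-1/2}\bigr)\log^5(d/\varepsilon)\Bigr).
\]
\end{theorem}

The next theorem, proved in Section~\ref{sec:haar}, shows that the first term is necessary.

\begin{theorem}\label{thm:haar}
There is an absolute constant $c>0$ such that $\Rr>R$ for every positive integer $R$ with
\[
RB\le c\min\{m,n\}
\qquad\text{and}\qquad
\varepsilon\le\frac{c}{R\sqrt{RB\log(2RB)}}.
\]
\end{theorem}

\begin{corollary}\label{cor:haar}
For $\varepsilon\le1/2$, we have
$\Rr=\Omega\bigl(\min\bigl\{\min\{m,n\}/B,\ (\varepsilon^2B\log(1/\varepsilon))^{-1/3}\bigr\}\bigr)$.
\end{corollary}

For $B=1$ and large $m,n$, Corollary~\ref{cor:haar} exceeds the lower bound of \citet{wu26} by a factor of $\log^2(1/\varepsilon)\log\log(1/\varepsilon)$.
The last two theorems, proved in Section~\ref{sec:chains}, show where parallel queries do not help.

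\begin{theorem}\label{thm:floor}
There is an absolute constant $C$ such that $\Rr\ge\lfloor(8\varepsilon)^{-1/2}\rfloor$ whenever $\varepsilon\le1/8$ and $\min\{m,n\}\ge CB\varepsilon^{-5}\log(2B)$.
\end{theorem}

\begin{theorem}\label{thm:det}
If $\varepsilon\le1/21$ and $\min\{m,n\}\ge B\varepsilon^{-3}$, then
\[
\Rd\ge\bigl\lfloor(21\varepsilon)^{-2/3}\bigr\rfloor\cdot\Bigl\lfloor\frac14\log_2\frac{\min\{m,n\}}B\Bigr\rfloor.
\]
\end{theorem}

For $B=1$ and constant $\varepsilon$, Theorem~\ref{thm:det} has the order of the query lower bound of \citet{tsuchiya26}.
Theorem~\ref{thm:main} follows by combining the results above with the basic facts of Section~\ref{sec:setting} and with Theorem~1.1 of \citet{kos26}, which gives $\Rd=\tilde O(\varepsilon^{-2/3})$ already for $B=1$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
This section constructs the algorithm.
We first move the game to the nonnegative orthant, where coordinates can be updated separately.
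We then give an outer iteration that solves one fixed-point equation per step, and a solver for this equation that uses sampled rows and columns.
Finally, we show that all steps can share the same sample.

\subsection{Reduction to the orthant}
Let $M=(A+2\one\one^\top)/3\in[1/3,1]^{m\times n}$.
For $z=(x,y)\in\R^d$, define
\[
F(z)=Jz+f,
\qquad
J=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},
\qquad
f=\begin{pmatrix}-\one\\\one\end{pmatrix}.
\]
The matrix $J$ is skew-symmetric and $\|Jz\|_\infty\le\|z\|_1$.
In particular, $\langle z,F(z)\rangle=\langle f,z\rangle$.
A product with $J$ costs one query, and a column of $J$ is determined by one row or column of $A$.

\begin{lemma}\label{lem:orthant}
Suppose that $z=(x,y)\ge0$ and $F(z)\le\delta\one$ for some $\delta\ge0$.
Then $\langle f,z\rangle\le6\delta$.
If also $\langle f,z\rangle\ge-\delta$ and $\delta\le1/10$, then $x,y\ne0$ and $\Gap_A(x/\|x\|_1,y/\|y\|_1)\le12\delta$.
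\end{lemma}

\begin{proof}
Let $z^*$ be an equilibrium of $M$ divided by the value of $M$.
Then $F(z^*)\le0$, $\langle f,z^*\rangle=0$, and $\|z^*\|_1\le6$.
By skew-symmetry,
$0\ge\langle z,F(z^*)\rangle=\langle f,z\rangle-\langle z^*,F(z)\rangle\ge\langle f,z\rangle-6\delta$.

For the second claim, write $X=\|x\|_1$ and $Y=\|y\|_1$.
The assumptions say that $My\le(1+\delta)\one$, $M^\top x\ge(1-\delta)\one$, and $X-Y\le\delta$.
Hence $X\ge0.9$ and $Y\ge0.8$, and the gap of the normalized pair in $M$ is at most
\[
\frac{1+\delta}Y-\frac{1-\delta}X=\frac{X-Y}{XY}+\frac\delta X+\frac\delta Y\le4\delta.
\]
The gap in $A$ is three times the gap in $M$.
\end{proof}

\subsection{The outer iteration}
We use the parameters
\[
L=\log(d+1),\quad H=64L^2,\quad\Pi=21H,\quad
T=\Bigl\lceil\frac{720H}{\eta\varepsilon}\Bigr\rceil,\quad
\gamma=\frac{14H}{LT},\quad\xi=\frac1{5L\Pi T}.
\]
Since $\eta^2\varepsilon\le1$, they satisfy $\gamma\le\eta\gamma\le1/16$.

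A \emph{state} is a pair $(p,\pi)$ of vectors in $\R^d$ with $0\le p\le2\pi$ and $\pi\ge\one/d$.
It is \emph{admissible} if $\|\pi\|_1\le\Pi$.
For a given state, define $\|v\|_\pi^2=\sum_iv(i)^2/\pi(i)$ and, for $g\in\R^d$,
\[
V(g)=(p+\pi\odot g)_+,
\qquad
W(g)(i)=\frac{\gamma\,e^{g(i)}}{1+\sum_je^{g(j)}},
\qquad
Z(g)=V(g)+W(g).
\]
These are the large part, the small part, and the iterate described in Section~\ref{sec:intro}.
Each step of Algorithm~\ref{alg:outer} approximately solves the equation
\begin{equation}\label{eq:fixed}
g=\eta F(Z(g)).
\end{equation}
Let $\mu(g)=\max\{0,\max_ig(i)\}$.
We have $\|V(g)\|_\pi^2\le\|V(g)\|_\pi\|p\|_\pi+\langle V(g),g\rangle$ by the definition of $V$.
We also have $\langle W(g),g\rangle\ge\gamma(\mu(g)-L)$, since a distribution on $d+1$ points has entropy at most $L$.
Therefore, for every $g$,
\begin{equation}\label{eq:energy}
\tfrac12\|V(g)\|_\pi^2\le\tfrac12\|p\|_\pi^2+\langle Z(g),g\rangle-\gamma(\mu(g)-L).
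\end{equation}

\begin{algorithm}[t]
\caption{Outer iteration}\label{alg:outer}
Set $p_0=0$ and $\pi_0=\one/d$\;
\For{$t=0,\ldots,T-1$}{
With $V$ and $Z$ defined by $(p_t,\pi_t)$, find $g_t$ with $\|g_t-\eta F(Z(g_t))\|_\infty\le\xi$\nllabel{line:solve}\;
Set $z_t=Z(g_t)$ and $\lambda_t=2L/\max\{2L,\mu(g_t)\}$\;
Set $p_{t+1}=(1-\lambda_t)p_t+\lambda_tV(g_t)$\;
For each $i$, set $\pi_{t+1}(i)=p_{t+1}(i)$ if $p_{t+1}(i)>2\pi_t(i)$, and $\pi_{t+1}(i)=\pi_t(i)$ otherwise\;
}
\KwOut{the two blocks of $\sum_t\lambda_tz_t$, each normalized to sum to one}
\end{algorithm}

\begin{lemma}\label{lem:outer}
Suppose that Line~\ref{line:solve} is carried out correctly whenever the state is admissible.
Then every state of Algorithm~\ref{alg:outer} is admissible, and the output has gap at most $\varepsilon$.
\end{lemma}

\begin{proof}
The initial state is admissible.
Fix $t\in\{1,\ldots,T\}$ and assume that the states with index $s<t$ are admissible.
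Write $S_t=\sum_{s<t}\lambda_s$ and $\bar z_t=\sum_{s<t}\lambda_sz_s/S_t$.

We first bound $F(\bar z_t)$.
For $s<t$, the update and $\lambda_s\mu(g_s)\le2L$ give
\begin{equation}\label{eq:increment}
p_s+\lambda_s\pi_s\odot g_s\le p_{s+1}\le(2+2L)\pi_s\le4L\pi_s.
\end{equation}
Fix a coordinate $i$.
Over an interval of steps in which $\pi_s(i)$ is constant, \eqref{eq:increment} telescopes and bounds the sum of $\lambda_sg_s(i)$ by $4L$.
Each change more than doubles $\pi_s(i)$, so there are at most $\log_2(2d\Pi)\le7\log_2(d+1)$ such intervals.
Hence $\sum_{s<t}\lambda_sg_s\le41L^2\one$.
Since $F$ is affine and $T\xi\le1$, this and Lemma~\ref{lem:orthant} imply
\begin{equation}\label{eq:regret}
\eta S_tF(\bar z_t)\le H\one,
\qquad
\eta S_t\langle f,\bar z_t\rangle\le6H.
\end{equation}

We next consider the potential $\Psi_s=\frac12\|p_s\|_{\pi_s}^2+\|\pi_s\|_1$, which starts at $1$.
Updating the weights does not increase it.
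Indeed, raising one weight from $a$ to the coordinate value $b>2a$ lowers the quadratic term by $\frac b{2a}(b-a)\ge b-a$.
By convexity and \eqref{eq:energy},
\[
\Psi_{s+1}\le\Psi_s+\lambda_s\langle z_s,g_s\rangle-\gamma\lambda_s(\mu(g_s)-L).
\]
By \eqref{eq:increment}, $\lambda_s\|z_s\|_1\le\|p_{s+1}\|_1+\gamma\le5L\Pi$, and thus $\lambda_s\langle z_s,g_s\rangle\le\eta\lambda_s\langle f,z_s\rangle+1/T$.
Moreover, $\lambda_s(\mu(g_s)-L)\ge L(1-2\lambda_s)$, because either $\lambda_s=1$ or $\lambda_s\mu(g_s)=2L$.
Summing over $s<t$ yields
\begin{equation}\label{eq:potential}
0\le\Psi_t\le2+\eta S_t\langle f,\bar z_t\rangle+14H\,\frac{2S_t-t}T.
\end{equation}
Since $S_t\le t\le T$, \eqref{eq:regret} and \eqref{eq:potential} give $\|\pi_t\|_1\le\Psi_t\le21H=\Pi$.
By induction, all states are admissible.

Finally, take $t=T$.
The same two inequalities give $0\le7H+14H(2S_T/T-1)$, that is, $S_T\ge T/4$.
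Inequality \eqref{eq:potential} also gives $\eta S_T\langle f,\bar z_T\rangle\ge-15H$.
Hence Lemma~\ref{lem:orthant} applies to $\bar z_T$ with $\delta=15H/(\eta S_T)\le\varepsilon/12$.
\end{proof}

\subsection{Solving one step from sampled columns}
We now fix an admissible state.
The maps $V$ and $W$ are the gradients of the convex functions
\[
\varphi(g)=\tfrac12\|(p+\pi\odot g)_+\|_\pi^2,
\qquad
\psi(g)=\gamma\log\Bigl(1+\sum_ie^{g(i)}\Bigr).
\]
The function $\varphi$ is $1$-smooth in the norm dual to $\|\cdot\|_\pi$, and $\psi$ is $\gamma$-smooth in $\|\cdot\|_\infty$.
Their Bregman divergences therefore satisfy the standard bounds
\begin{equation}\label{eq:smooth}
\begin{aligned}
\tfrac12\|V(a)-V(g)\|_\pi^2&\le D_\varphi(a,g)\le\tfrac\Pi2\|a-g\|_\infty^2,\\
\tfrac1{2\gamma}\|W(b)-W(g)\|_1^2&\le D_\psi(b,g)\le\tfrac\gamma2\|b-g\|_\infty^2.
\end{aligned}
\end{equation}
We will also use $\|v\|_1^2\le\Pi\|v\|_\pi^2$ and $\|Z(g)-Z(g')\|_1\le2\Pi\|g-g'\|_\infty$.

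\begin{lemma}\label{lem:fixed}
Equation \eqref{eq:fixed} has a unique solution $g^\circ$, and $\|g^\circ\|_\infty\le5\eta^2\Pi$.
\end{lemma}

\begin{proof}
Suppose that $g=s\eta F(Z(g))$ for some $s\in[0,1]$, and let $X=\|V(g)\|_\pi$.
Then $\langle Z(g),g\rangle\le\eta\|Z(g)\|_1\le\eta\sqrt\Pi X+\eta\gamma$, and \eqref{eq:energy} gives $X^2/2\le3\Pi+\eta\sqrt\Pi X$.
Hence $X\le4\eta\sqrt\Pi$ and $\|g\|_\infty\le\eta(\|Z(g)\|_1+1)\le5\eta^2\Pi$.
This bound is uniform in $s$, so Schaefer's fixed-point theorem provides a solution.
Two solutions $g,g'$ satisfy $\langle Z(g)-Z(g'),g-g'\rangle=0$ by skew-symmetry.
This inner product is the sum of the divergences in \eqref{eq:smooth} in both directions, so $Z(g)=Z(g')$ and then $g=g'$.
\end{proof}

A \emph{$\pi$-sample} is a random index that equals $j\in\{1,\ldots,d\}$ with probability $\pi(j)/\Pi$ and is empty with the remaining probability.
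Let $\alpha=1/(768\eta^2\Pi^2)$ and $K=\lceil2/\alpha\rceil$.

\begin{lemma}\label{lem:inner}
Let $E$ be a positive integer.
Given $EK$ independent $\pi$-samples and the corresponding columns of $J$, one can compute, with $2E+1$ further queries, a vector $\hat g$ such that
$\E\|\hat g-g^\circ\|_\infty\le10\eta^3\Pi^2\,2^{-E/2}$.
\end{lemma}

\begin{proof}
We keep two estimates $a$ and $b$ of $g^\circ$, one for $V$ and one for $W$.
They start at zero and are updated in $E$ epochs.
An epoch begins with $(a_0,b_0)$, uses its own samples $j_0,\ldots,j_{K-1}$, and ends with $(a_K,b_K)$.
Within this proof, write $v_k=V(a_k)$, $w_k=W(b_k)$, and $z_k=v_k+w_k$.
The updates are
\begin{align*}
\zeta_k&=\frac\Pi{\pi(j_k)}\,(v_k-v_0)(j_k)\,Je_{j_k}\qquad(\zeta_k=0\text{ if $j_k$ is empty}),\\
a_{k+1}&=(1-\alpha)a_k+\alpha\eta\bigl(F(z_0)+\zeta_k+J(w_k-w_0)\bigr),\\
b_{k+1}&=(1-\alpha)b_k+\alpha\eta\bigl(F(z_0)+\zeta_k\bigr).
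\end{align*}

We first show that an epoch needs only two queries.
One query gives $F(z_0)$.
Define $s_0=0$ and $s_{k+1}=(1-\alpha)s_k+\alpha(w_k-w_0)$, so that
\[
a_k=b_k+(1-\alpha)^k(a_0-b_0)+\eta Js_k.
\]
We store $b_k$ and $s_k$ and leave $a_k$ implicit.
Since $V$ acts coordinatewise, $\zeta_k$ depends on $a_k$ only through $a_k(j_k)$.
This number is available because $(Js_k)(j_k)=-\langle Je_{j_k},s_k\rangle$ involves only a sampled column.
A second query, for $Js_K$, recovers all of $a_K$.

We next bound the error.
Write $v^\circ,w^\circ,z^\circ$ for the values of $V,W,Z$ at $g^\circ$, and let $\cE_k=D_\varphi(a_k,g^\circ)+D_\psi(b_k,g^\circ)$.
By \eqref{eq:smooth},
\begin{equation}\label{eq:distance}
\|z_k-z^\circ\|_1^2\le4\Pi\cE_k,
\qquad
\Pi\|v_k-v_0\|_\pi^2+\|w_k-w_0\|_1^2\le4\Pi(\cE_k+\cE_0).
\end{equation}
Define $r^b=\eta J(z_0-z^\circ)+\eta\zeta_k$ and $r^a=r^b+\eta J(w_k-w_0)$.
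Then $a_{k+1}=(1-\alpha)(a_k+\frac\alpha{1-\alpha}r^a)+\alpha g^\circ$, and the same identity holds for $b$.
Convexity and smoothness of the divergences in their first arguments, with $\alpha\le1/2$, give
\begin{equation}\label{eq:one-step}
\cE_{k+1}\le(1-\alpha)\cE_k+\alpha\bigl(\langle v_k-v^\circ,r^a\rangle+\langle w_k-w^\circ,r^b\rangle\bigr)+\alpha^2\Pi\bigl(\|r^a\|_\infty^2+\|r^b\|_\infty^2\bigr).
\end{equation}
Take the expectation over $j_k$.
We have $\E\zeta_k=J(v_k-v_0)$, and so $\E r^a=\eta J(z_k-z^\circ)$.
By skew-symmetry, the expected sum of the two inner products equals
\[
-\eta\langle w_k-w^\circ,J(w^\circ-w_0)\rangle
\le\eta\|w_k-w^\circ\|_1\|w_0-w^\circ\|_1
\le\eta\gamma(\cE_k+\cE_0)\le\tfrac1{16}(\cE_k+\cE_0).
\]
Since $\E\|\zeta_k\|_\infty^2\le\Pi\|v_k-v_0\|_\pi^2$, \eqref{eq:distance} bounds each of $\E\|r^a\|_\infty^2$ and $\E\|r^b\|_\infty^2$ by $24\eta^2\Pi(\cE_k+\cE_0)$.
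By the choice of $\alpha$, the last term of \eqref{eq:one-step} then has expectation at most $\frac\alpha{16}(\cE_k+\cE_0)$.
Thus $\E\cE_{k+1}\le(1-\frac{7\alpha}8)\cE_k+\frac\alpha8\cE_0$.
Over a whole epoch, this gives $\E\cE_K\le(e^{-7/4}+\frac17)\cE_0\le\frac12\cE_0$.

Before the first epoch, the error is at most $25\eta^4\Pi^3$ by \eqref{eq:smooth} and Lemma~\ref{lem:fixed}.
After the last epoch, we use one more query and return $\hat g=\eta F(z_K)$.
The claim follows from $\|\hat g-g^\circ\|_\infty\le\eta\|z_K-z^\circ\|_1$, \eqref{eq:distance}, and Jensen's inequality.
\end{proof}

\subsection{Reusing the sample}
Lemma~\ref{lem:inner} needs samples that are independent of the state, although the state is computed from earlier samples.
Rounding removes this dependence.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\rho=\xi/(3\eta\Pi)$, and let $E=O(\log(d/\varepsilon))$ be the least integer for which the bound in Lemma~\ref{lem:inner} is at most $\rho/(3dT)$.
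At the start, draw $EK$ independent uniform points from $[0,\Pi]$ and independent uniform shifts $\sigma_0,\ldots,\sigma_{T-1}$ from $[0,1]$.

At step $t$, each coordinate $j$ owns a subset of $[0,\Pi]$ of length $\pi_t(j)$.
These sets are allocated from left to right in a fixed order, and are extended into unallocated space when the weights increase.
If the state is not admissible, the algorithm stops with an arbitrary output.
The sample associated with a point is its current owner, or empty if it has none.
At the beginning of a step, we read the columns of $J$ for all points that have just received an owner.
Owners never change, so at most $EK$ columns are read in the entire run.
We then compute $\hat g$ by Lemma~\ref{lem:inner} and set $g_t=[\hat g]_t$, where $[g]_t(i)=\rho\lfloor g(i)/\rho+\sigma_t\rfloor$.

For the analysis, consider the \emph{ideal run}, which instead sets $g_t=[g_t^\circ]_t$ for the exact solution $g_t^\circ$ of \eqref{eq:fixed}.
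Its residual in Line~\ref{line:solve} is at most $(1+2\eta\Pi)\rho\le\xi$, so Lemma~\ref{lem:outer} applies to it.
Its state and its allocation at step $t$ depend only on $\sigma_0,\ldots,\sigma_{t-1}$.
Conditionally on these shifts, the owners of the points are therefore independent $\pi_t$-samples.
Let $\hat g_t$ be the vector that Lemma~\ref{lem:inner} computes from them at the ideal state.
Since $\sigma_t$ is independent of $(\hat g_t,g_t^\circ)$,
\[
\Pr\bigl([\hat g_t]_t\ne[g_t^\circ]_t\bigr)\le\frac{\E\|\hat g_t-g_t^\circ\|_1}\rho\le\frac1{3T}.
\]
With probability at least $2/3$, none of these $T$ events occurs.
In that case, the actual run coincides with the ideal run by induction on $t$, and its output has gap at most $\varepsilon$.

With $B$ queries per round, reading the columns takes at most $T+EK/B$ rounds, and the remaining queries take $T(2E+1)$ rounds.
Choose $\eta=\min\{(B/\varepsilon)^{1/3},\varepsilon^{-1/2}\}$.
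Then both $1/(\eta\varepsilon)$ and $\eta^2/B$ are at most $\varepsilon^{-2/3}B^{-1/3}+\varepsilon^{-1/2}$, which gives the bound on $\Rr$.
\end{proof}

\section{Proof of Theorem~\ref{thm:haar}}\label{sec:haar}
This section proves a round lower bound for a linear system and then encodes the system as a game.
The encoding loses a factor of about the square root of the dimension, so the dimension must be kept proportional to the number of queries.
We set
\[
N=10^{12}RB,\qquad\sigma=10^4\sqrt R,\qquad\theta=\sqrt{1-\sigma^{-2}}.
\]
Let $U$ be a Haar-distributed $N\times N$ unitary matrix, and define $G=(I-\theta U)^{-1}$ and $h=Ge_1$.
A \emph{forward batch} consists of $B$ simultaneous products with $U$, and a \emph{backward batch} of $B$ simultaneous products with $U^*$.
We will show that $\|h\|$ is close to $\sigma$, while its conditional mean after $2R$ batches is much shorter.

\begin{lemma}\label{lem:system}
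If $\hat h$ is computed from $2R$ adaptively chosen batches, then $\Pr(\|\hat h-h\|\le\sigma/50)<0.6$.
\end{lemma}

\subsection{The resolvent martingale}
By conditioning on its random seed, we may assume that the algorithm is deterministic.
We reveal the answers one at a time and write $\cF_i$ for the history after $i$ answers.
This history determines $U$ on a subspace $\cD_i$.
Let $P_i$ and $Q_i$ be the orthogonal projections onto $\cD_i^\perp$ and $(U\cD_i)^\perp$, and let $U_i=U(I-P_i)$ be the known part of $U$.
By orthogonalizing and padding, we may assume that the queries of a forward batch are orthonormal and lie in the range of the current $P_i$.
We assume the same for backward batches with $Q_i$.
Both projections always have rank at least $N/2$.

Conditionally on $\cF_i$, the restriction of $U$ to $\cD_i^\perp$ is a Haar-distributed isometry onto $(U\cD_i)^\perp$.
This follows by induction: such an isometry, or its adjoint, maps a fixed unit vector to a uniform unit vector, and given this image it is again Haar-distributed between the orthogonal complements.
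In particular, the conditional law of $U-U_i$ is invariant under multiplication by a complex number of modulus one.
Expanding $U^k=(U_i+(U-U_i))^k$ and averaging over this number gives $\E[U^k\mid\cF_i]=U_i^k$.
Hence
\[
G_i:=(I-\theta U_i)^{-1}=\E[G\mid\cF_i]
\]
is a martingale with $G_0=I$.

We need three bounds on $G_i$.
Direct multiplication shows that
\begin{equation}\label{eq:poisson}
G_i+G_i^*-I=G_i^*(I-\theta^2U_i^*U_i)G_i=G_i(I-\theta^2U_iU_i^*)G_i^*.
\end{equation}
Thus $X_i=e_1^*(G_i+G_i^*-I)e_1$ and $Y_i=\frac1N\tr(G_i+G_i^*-I)$ are nonnegative martingales that start at $1$, and
\begin{equation}\label{eq:three}
\|P_iG_ie_1\|^2\le X_i,
\qquad
\|G_iQ_i\|_F^2\le NY_i,
\qquad
\|P_iG_iQ_i\|\le1.
\end{equation}
The first two bounds follow from \eqref{eq:poisson}, since $I-\theta^2U_i^*U_i\succeq P_i$ and $I-\theta^2U_iU_i^*\succeq Q_i$.
For the third, take $w$ in the range of $Q_i$ and let $v=G_iw$.
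Then $v=w+\theta U_iv$ is an orthogonal sum, so $\|v\|^2=\|w\|^2+\theta^2\|(I-P_i)v\|^2$ and $\|P_iv\|\le\|w\|$.

\subsection{The variance of one batch}
The first part of the next lemma bounds the variance caused by one answer.
The second part uses the fact that the queries of a batch are fixed before any of them is answered.

\begin{lemma}\label{lem:batch}
Let $q_{s+1},\ldots,q_{s+B}$ be the queries of a forward batch, and let $\Gamma,\Gamma'$ be $\cF_s$-measurable matrices of compatible sizes.
Then, for $s<i\le s+B$,
\begin{equation}\label{eq:single}
\E\bigl[\|\Gamma(G_i-G_{i-1})\Gamma'\|_F^2\mid\cF_{i-1}\bigr]
\le\frac{16}N\,\|\Gamma G_{i-1}Q_{i-1}\|_F^2\,\|q_i^*G_{i-1}\Gamma'\|^2.
\end{equation}
Moreover,
\begin{equation}\label{eq:batch}
\E\Bigl[\sum_{i=s+1}^{s+B}\|q_i^*G_{i-1}\Gamma'\|^2\Bigm|\cF_s\Bigr]\le2\|P_sG_s\Gamma'\|_F^2.
\end{equation}
For a backward batch, the same statements hold with $G_i^*$ in place of $G_i$ and with $P_i$ and $Q_i$ interchanged.
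\end{lemma}

\begin{proof}
Let $w$ be a uniform unit vector in $\C^r$ with $r\ge9$.
Since $|w(1)|^2$ has density $(r-1)(1-t)^{r-2}$ on $[0,1]$, we have $\E|w(1)|^4\le2/r^2$ and
\[
\E(1-|w(1)|)^{-4}\le16\,\E(1-|w(1)|^2)^{-4}=16\,\frac{r-1}{r-5}\le32.
\]
For all $a$ and all $b$ with $\|b\|\le1$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:sphere}
\E\frac{|a^*w|^2}{|1-b^*w|^2}\le\frac8r\|a\|^2.
\end{equation}
Conditionally on $\cF_{i-1}$, the answer $w=Uq_i$ is a uniform unit vector in the range of $Q_{i-1}$, and $U_i=U_{i-1}+wq_i^*$.
By the Sherman--Morrison formula,
\[
G_i-G_{i-1}=\frac{\theta\,G_{i-1}w\,q_i^*G_{i-1}}{1-\theta\,q_i^*G_{i-1}w}.
\]
For every $l\ge i$ in the batch, $q_l$ lies in the range of $P_{i-1}$, and so $\|q_l^*G_{i-1}Q_{i-1}\|\le1$ by \eqref{eq:three}.
The case $l=i$ allows us to apply \eqref{eq:sphere}, with $r\ge N/2$, to each row of $\Gamma G_{i-1}Q_{i-1}$.
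This proves \eqref{eq:single}.

For \eqref{eq:batch}, define $\rho_i=\sum_{l=i+1}^{s+B}\|q_l^*G_i\Gamma'\|^2$.
The martingale property and \eqref{eq:single} with $\Gamma=q_l^*$ give
\[
\E[\rho_i\mid\cF_{i-1}]\le\rho_{i-1}-\Bigl(1-\frac{16B}N\Bigr)\|q_i^*G_{i-1}\Gamma'\|^2.
\]
Now sum over $i$ and use $16B/N\le1/2$, $\rho_{s+B}=0$, and $\rho_s\le\|P_sG_s\Gamma'\|_F^2$.
A backward batch for $U$ is a forward batch for $U^*$, which proves the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:system}]
Let $h_i=G_ie_1=\E[h\mid\cF_i]$, and let $\tau$ be the first index with $\max\{X_i,Y_i\}>100$, or $\infty$ if there is none.
By the maximal inequality for nonnegative martingales, the event $\mathcal G=\{\tau=\infty\}$ has probability at least $0.98$.

We first bound the variance that a batch starting at index $s$ adds to the stopped martingale $h_{i\wedge\tau}$.
An increment $i$ of this batch counts only if $X_{i-1},Y_{i-1},X_s,Y_s\le100$.
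For a forward batch, apply Lemma~\ref{lem:batch} with $\Gamma=I$ and $\Gamma'=e_1$.
By \eqref{eq:three}, increment $i$ has conditional variance at most $16Y_{i-1}|q_i^*G_{i-1}e_1|^2$, and the right-hand side of \eqref{eq:batch} is at most $2X_s$.
For a backward batch, take $\Gamma=e_1^*$ and $\Gamma'=I$.
The conditional variance is then at most $\frac{16}NX_{i-1}\|q_i^*G_{i-1}^*\|^2$, and the right-hand side of \eqref{eq:batch} is at most $2NY_s$.
In both cases, the batch adds at most $32\cdot100^2$.

Let $\hat e=\hat h/\|\hat h\|$, or any fixed unit vector if $\hat h=0$.
Both $\hat e$ and $\mathcal G$ are determined by the final history, and so
\begin{equation}\label{eq:correlation}
\E\bigl[\mathbb I_{\mathcal G}\re(\hat e^*h)\bigr]\le\E\bigl[\mathbb I_{\mathcal G}\|h_{2RB}\|\bigr]\le\sqrt{1+64\cdot10^4R}<\frac\sigma{10}.
\end{equation}

We next show that $\|h\|$ is concentrated.
Identity \eqref{eq:poisson} with $U$ in place of $U_i$ gives
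\[
\|h\|^2/\sigma^2=1+2\re\sum_{k\ge1}\theta^ke_1^*U^ke_1.
\]
We use the known moment $\E|\tr U^k|^2=\min\{k,N\}$ \citep{diaconis01}.
By conjugation invariance, $e_1$ may be replaced by an independent uniform unit vector, and hence
$\E|e_1^*U^ke_1|^2=(\E|\tr U^k|^2+N)/(N(N+1))\le2/N$.
All cross terms vanish by the invariance of $U$ under scalar phases, so $\E(\|h\|^2/\sigma^2-1)^2\le4\sigma^2/N$.
Therefore
\begin{equation}\label{eq:norm}
\E\bigl|\|h\|/\sigma-1\bigr|\le2\sigma/\sqrt N\le0.02.
\end{equation}

Finally, let $\mathcal S=\{\|\hat h-h\|\le\sigma/50\}$.
On $\mathcal S$, we have $\re(\hat e^*h)\ge\|h\|-\sigma/25$.
It follows that, on every outcome,
\[
\mathbb I_{\mathcal G}\re(\hat e^*h)\ge(2\,\mathbb I_{\mathcal S\cap\mathcal G}-1)\|h\|-\sigma/25.
\]
If $\Pr(\mathcal S)\ge0.6$, then by \eqref{eq:norm} the right-hand side has expectation at least $(2\cdot0.58-1-0.02-0.04)\sigma=\sigma/10$.
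This contradicts \eqref{eq:correlation}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:haar} and Corollary~\ref{cor:haar}}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
For small $c$, the first assumption gives $m,n\ge4N$, so it suffices to treat $m=n=4N$.
Let $\Phi$ be the unitary Fourier matrix, whose entries have modulus $N^{-1/2}$.
Identify $\C^N$ with $\R^{2N}$, and let $D\in\R^{2N\times2N}$ and $b\in\R^{2N}$ represent $\Phi(I-\theta U)$ and $\Phi e_1$.
Then $Dh=b$ and $\|D^{-1}\|\le1/(1-\theta)\le2\sigma^2$.
Define
\[
\Lambda=2\sigma\sqrt{2N},\qquad
\beta=\frac14\sqrt{\frac N{\log N}},\qquad
A'=\begin{pmatrix}D&-D\end{pmatrix}-\frac{b\one^\top}\Lambda,\qquad
A=\beta\begin{pmatrix}A'\\-A'\end{pmatrix}.
\]
A round of queries to $A$ can be answered from one forward and one backward batch.

The matrix $\Phi U$ is Haar-distributed, so each of its entries exceeds $2\sqrt{\log N/N}$ in modulus with probability $(1-4\log N/N)^{N-1}\le N^{-3}$.
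Hence $A\in[-1,1]^{4N\times4N}$ with probability at least $1-1/N$.
By \eqref{eq:norm}, $\|h\|\le2\sigma$ with probability at least $0.98$.
If $\Rr\le R$, then these two events and the success of the algorithm occur together with probability greater than $0.6$.
We work on this intersection.

For a strategy $y=(y^+,y^-)$, put $\hat h=\Lambda(y^+-y^-)$.
Then $\max_i(Ay)(i)=\frac\beta\Lambda\|D\hat h-b\|_\infty$.
Since $\|h\|_1\le\Lambda$ in $\R^{2N}$, some strategy has $\hat h=h$, and the value of the game is at most zero.
The output of the algorithm therefore satisfies $\|D\hat h-b\|_\infty\le\Lambda\varepsilon/\beta$, and
\[
\|\hat h-h\|\le2\sigma^2\sqrt{2N}\,\frac{\Lambda\varepsilon}\beta=32\sigma^3\varepsilon\sqrt{N\log N}.
\]
For small $c$, the second assumption makes this at most $\sigma/50$, which contradicts Lemma~\ref{lem:system}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haar}]
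Let $R$ be the integer part of a sufficiently small constant times the minimum in the statement.
If $R=0$, use $\Rr\ge1$.
Otherwise $B\le\varepsilon^{-2}$ and $R\le\varepsilon^{-1}$, so $\log(2RB)\le4\log(1/\varepsilon)$ and Theorem~\ref{thm:haar} gives $\Rr\ge R+1$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:floor} and~\ref{thm:det}}\label{sec:chains}
Both proofs in this section use the partial sums
\[
S_t=\sum_{s=1}^t(u_s-u_{s-1})v_s^\top,\qquad u_0=\one/K,
\]
for $t\le k$ and a positive integer $K$.
Suppose that there are strategies $x^*$ and $y^*$ with $\langle x^*,u_t\rangle=1/K$ and $\langle y^*,v_t\rangle=\kappa$ for $t=1,\ldots,k$.
Then $S_k^\top x^*=0$ and $S_ky^*=\kappa(u_k-u_0)$, and hence all strategies $x,y$ satisfy
\begin{equation}\label{eq:chain}
\Gap_{S_k}(x,y)\ge\langle x^*,S_ky\rangle-\langle x,S_ky^*\rangle=\kappa\bigl(1/K-\langle x,u_k\rangle\bigr).
\end{equation}
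The case $K=1$ is the comparison used by \citet{tsuchiya26}.
It remains to keep $u_k$ hidden for $k-1$ rounds.
We use Gaussian noise against randomized algorithms and orthogonality against deterministic ones.

\subsection{Randomized algorithms}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
Let $k=K=\lfloor(8\varepsilon)^{-1/2}\rfloor$ and $w=\lceil C_1Bk^9\log(2B)\rceil$, where $C_1$ is a large constant.
For large $C$, it suffices to treat $m=n=kw$.
Divide the rows and the columns into $k$ groups of size $w$ each.
Choose a row $i_t$ and a column $j_t$ uniformly from group $t$, all independently, and set $u_t=e_{i_t}$ and $v_t=e_{j_t}$.
The uniform distributions on these rows and columns give \eqref{eq:chain} with $\kappa=1/k$.
The payoff matrix is
\[
A=\tfrac12S_k+\nu\Xi,\qquad\nu=\frac1{32k^2\sqrt{8\log n}},
\]
where $\Xi$ has independent standard Gaussian entries.
With probability at least $1-2/n^2$, every entry of $\nu\Xi$ is at most $1/(32k^2)$ in absolute value.
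In that case $A\in[-1,1]^{n\times n}$, and every pair with $x(i_k)\le1/(2k)$ has gap at least $3/(16k^2)>\varepsilon$.

Fix a deterministic algorithm with $k-1$ rounds.
Let $\mathcal X_t$ and $\mathcal Y_t$ be the spans of the two components of its queries in the first $t$ rounds.
The answers so far are equivalent to the Frobenius projection of $A$ onto $\mathcal L_t=\mathcal X_t\otimes\R^n+\R^n\otimes\mathcal Y_t$.
Let $\mathcal P_t$ project onto the orthogonal complement of $\mathcal L_{t-1}$ in $\mathcal L_t$.
Given all indices and the past, the new observation $\mathcal P_tA$ is Gaussian with mean $\frac12\mathcal P_tS_k$ and covariance $\nu^2\mathcal P_t$.

Consider a reference experiment in which this mean is replaced by $\frac12\mathcal P_tS_t$.
There, $\mathcal X_t$, $\mathcal Y_t$, and $\mathcal P_t$ are independent of $(i_s,j_s)_{s\ge t}$.
The quantity $\|\mathcal P_t(e_ie_j^\top)\|_F^2$ is at most the sum of the squared lengths of the projections of $e_i$ onto $\mathcal X_t$ and of $e_j$ onto $\mathcal Y_t$.
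These spaces have dimension at most $kB$, so $\E\|\mathcal P_t(e_{i_r}e_{j_s}^\top)\|_F^2\le2kB/w$ for $r,s\ge t$.
The matrix $S_k-S_t$ is a signed sum of at most $2k$ such terms.
By the chain rule, the Kullback--Leibler divergence of the reference law of the indices and observations with respect to their actual law is
\[
\sum_{t<k}\frac{\E\|\mathcal P_t(S_k-S_t)\|_F^2}{8\nu^2}\le\frac{k^4B}{w\nu^2}=\frac{8192\,k^8B\log(kw)}w\le\frac1{50}
\]
for large $C_1$.
By Pinsker's inequality, the two laws are within total variation distance $1/10$.

In the reference experiment, the output is independent of $i_k$, so $x(i_k)>1/(2k)$ has probability at most $2k/w$.
The algorithm thus succeeds on $A$ with probability at most $1/10+2k/w+2/n^2<1/2$.
Averaging over the seed extends this bound to randomized algorithms.
A valid algorithm would succeed with probability at least $\frac23(1-2/n^2)>1/2$, and therefore $\Rr\ge k$.
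\end{proof}

\subsection{Deterministic algorithms}
We use the following fact from \citet[Lemma~2]{tsuchiya26}.
Given $r$ vectors in $\R^d$, there is a vector in $[-1,1]^d$ that is orthogonal to all of them and has at most $r$ coordinates outside $\{-1,1\}$.
After a change of sign if necessary, at least $(d-r)/2$ of its coordinates equal $1$.
The two constructions below adapt Lemmas~3 and~4 of the same paper.

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We may assume $m=n$.
Let $K$ and $\ell$ be the first and second factors in the claimed bound, and set $k=K\ell$ and $\kappa=1/(4\sqrt K)$.
Both $8K^2$ and $\ell2^\ell$ are at most $\sqrt{n/B}$, so $n\ge8KkB2^\ell$.
Fix a deterministic algorithm with $k-1$ rounds, and regard its output as a query in round $k$.
In round $t$, we choose $u_t,v_t\in[-1,1]^n$ orthogonal to the respective components of all queries so far, and answer according to $S_t/5$.
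Later terms annihilate these queries, so all answers agree with the fixed matrix $A=S_k/5$.

We first construct $u_t$.
Take $K$ disjoint groups of $2^{\ell+1}kB$ rows, and assign $\ell$ consecutive rounds to each group.
At the start of its rounds, all rows of a group are active.
By the fact above, we can choose $u_t$ supported on the active set $I$ and equal to $1$ on at least $(|I|-kB)/2$ rows.
The rows on which $u_t$ equals $1$ form the next active set.
The number $|I|+kB$ decreases by at most a factor of two per round, so some row of each group stays active for all $\ell$ rounds.
The uniform distribution $x^*$ on one such row per group satisfies $\langle x^*,u_t\rangle=1/K$.
For each row $i$, the sequence $(u_t(i))_{t\ge0}$ has the form $1/K,0,\ldots,0,1,\ldots,1,a,0,\ldots,0$ with $|a|\le1$, where some parts may be absent.
Its total variation is at most $5$, and hence $A\in[-1,1]^{n\times n}$.

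We next construct $v_t$ together with strategies $y_t^*$ that satisfy $\langle y_t^*,v_s\rangle=\kappa$ for $1\le s\le t$ and $\|y_t^*\|^2\le e^{4t\kappa^2}/n$.
Start from $y_0^*=\one/n$.
In addition to the query constraints, require $v_t$ to be orthogonal to $y_{t-1}^*$ and to $y_{t-1}^*\odot v_s$ for $1\le s<t$.
There are at most $2kB$ constraints, so we can take $v_t$ with at most $2kB$ coordinates outside $\{-1,1\}$.
Choose its sign so that $\sum_jy_{t-1}^*(j)^2v_t(j)\le0$.
Since $\|y_{t-1}^*\|^2\le e^{\ell/4}/n\le1/(8kB)$, those coordinates have mass at most $1/2$ under $y_{t-1}^*$.
Therefore
\[
\alpha_t=\frac\kappa{\sum_jy_{t-1}^*(j)v_t(j)^2}\le2\kappa\le\frac12.
\]
Set $y_t^*=y_{t-1}^*\odot(\one+\alpha_tv_t)$.
The extra constraints ensure that $y_t^*$ is a strategy with the required inner products.
The choice of sign gives $\|y_t^*\|^2\le(1+\alpha_t^2)\|y_{t-1}^*\|^2$, which completes the induction.

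The output $x$ is orthogonal to $u_k$.
By \eqref{eq:chain} with $y^*=y_k^*$, the gap of the output in $A$ is at least $\kappa/(5K)=1/(20K^{3/2})>\varepsilon$.
Hence $\Rd\ge k$.
\end{proof}

\section{Discussion}
This section records two consequences of the proofs and the questions that remain.

\paragraph{The price of fewer rounds.}
Let $Q=RB$ be the total number of queries.
For $\varepsilon^{-1/2}\le R\le\varepsilon^{-2/3}$ and sufficiently many actions, Theorems~\ref{thm:upper} and~\ref{thm:haar} identify the optimal trade-off as $QR^2=\varepsilon^{-2}$, up to logarithmic factors in $Q$ and $R$.
Thus dividing the number of rounds by $s$ multiplies the number of queries by about $s^2$.
At one end are $\tilde O(\varepsilon^{-2/3})$ sequential queries.
At the other end, the $\tilde O(1/\varepsilon)$ queries of the classical methods are enough for an algorithm with $\tilde O(\varepsilon^{-1/2})$ rounds.
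Along the whole curve, only pure strategies need to be queried in parallel.

\paragraph{Linear systems.}
The matrix $I-\theta U$ has condition number $O(R)$ and dimension $O(RB)$.
Lemma~\ref{lem:system} therefore shows that block methods for general linear systems need a number of iterations proportional to the condition number, unless they use a number of products proportional to the dimension.
This holds for all randomized algorithms, not only for Krylov methods.

\paragraph{Open problems.}
Our bounds differ by logarithmic factors.
They also leave open the games in which $\min\{m,n\}/B$ is too small for Theorem~\ref{thm:floor} or Theorem~\ref{thm:det}, for randomized algorithms with $B>\varepsilon^{-1/2}$ and for deterministic algorithms, respectively.
Finally, we count rounds of queries and not parallel time.
Our algorithm performs $\tilde O(\eta(m+n)/\varepsilon)$ arithmetic operations outside the queries, and its inner loop is sequential.
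We do not know whether the same trade-off is attainable for the depth of the entire computation.

\end{document}
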